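# A FREDHOLM ALTERNATIVE FOR SYSTEMS OF VARIATIONAL INEQUALITIES, LIPSCHITZ MAPPINGS AND ACCRETIVE OPERATORS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems in which a real matrix couples finitely many $m$-accretive operators and Lipschitz mappings on a Banach space $E$. Each mapping ranges over a prescribed admissible convex class, and an instance is called strict if it is a Tikhonov regularization of another instance. For reflexive $E$ we prove that three properties are equivalent: every strict instance has a solution; no strict instance has two solutions; no strict linear instance has a nonzero solution. Whenever this uniqueness holds, in an arbitrary Banach space, one explicit iteration solves all strict instances at a linear rate. Its cost per step is polynomial in the inverse regularization parameter and independent of the space. If the linear test fails, the corresponding systems on $\ell_p(E)$ encode every Lipschitz equation in $\ell_p$, and no deterministic method converges, even weakly, on all solvable strict instances. For nonexpansive mappings with bounded ranges, in a strictly convex space whose unit ball has the fixed point property, the same test guarantees exact solutions without regularization.

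**Key Words and Phrases:** System of variational inequalities, accretive operator, nonexpansive mapping, continuation method, oracle complexity.

**2020 Mathematics Subject Classification:** 47H06, 47H10, 47J20, 47J25.

## 1. Introduction

Let $E\neq\{0\}$ be a real Banach space and let $J$ be its normalized duality mapping, written $j$ when $E$ is smooth. An operator $A\subset E\times E$ is accretive if for all $(x,a),(x',a')\in A$ some $f\in J(x-x')$ satisfies $\langle a-a',f\rangle\ge0$. It is $m$-accretive if, in addition, $I+\lambda A$ is onto for every $\lambda>0$.

Suppose that $E$ is smooth and that $\Pi_C$ is a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. Thus $\langle z-\Pi_Cz,j(y-\Pi_Cz)\rangle\le0$ for $z\in E$ and $y\in C$. Given mappings $B_1,B_2$ and numbers $\rho,\eta>0$, the general system of variational inequalities asks for $x^*,y^*\in C$ with

$$\begin{cases}\langle \rho B_1y^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle \eta B_2x^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

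Systems of this kind were studied in Hilbert spaces by Verma [18] and by Ceng, Wang and Yao [4], and in Banach spaces by Yao, Liou and Kang [19]. Ceng, Petruşel, Yao and Yao [3] solved (1.1), subject to further fixed point and zero point constraints, in strictly convex and 2-uniformly smooth spaces. These works restrict the space and the parameters so that a mapping associated with the system becomes nonexpansive.

We consider arbitrary linear couplings. Let $M=(m_{ij})$ be a real $n\times n$ matrix, acting on $E^n$ by $(Mx)_i=\sum_jm_{ij}x_j$, and let $\{1,\dots,n\}$ be the disjoint union of $P$ and $Q$. The problem is to find $x\in E^n$ such that

$$\begin{cases}0\in A_ix_i+(Mx)_i,& i\in P,\\ x_i=T_i((Mx)_i),& i\in Q,\end{cases}\tag{1.2}$$

where $A_i$ is $m$-accretive and $T_i:E\to E$ belongs to a prescribed class of Lipschitz mappings.

To recover (1.1), note that

$$A_C=\{(x,v):x\in C,\ \langle v,j(y-x)\rangle\le0\ \ \forall y\in C\}$$

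is $m$-accretive and that all its resolvents equal $\Pi_C$. If $B_i=c_iI+d_iT_{i+2}$, then (1.1) becomes

$$\begin{aligned}0&\in A_Cx_1+x_1-(1-\rho c_1)x_2+\rho d_1x_3,& x_3&=T_3x_2,\\ 0&\in A_Cx_2+x_2-(1-\eta c_2)x_1+\eta d_2x_4,& x_4&=T_4x_1.\end{aligned}$$

Longer cycles, networks of inequalities, and sums and compositions of mappings are encoded in the same way.

Our aim is to determine which systems (1.2) can be solved, without assuming that they reduce to one nonexpansive mapping. With the terminology of Section 2, the results are as follows.

1. In any Banach space, if no strict instance has two solutions, then every strict instance has one. A single explicit method computes it at a linear rate, with a polynomial cost that does not depend on the space (Theorem 3.1).
2. If $E$ is reflexive, or if the $T_i$ range over the nonexpansive mappings, this uniqueness is also necessary for existence, and it can be tested on linear instances (Theorem 3.2).
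3. If the linear test fails, no deterministic method converges on all solvable strict instances of the corresponding system on $\ell_p(E)$ (Theorem 3.3).
4. If $P=\emptyset$, the $T_i$ are nonexpansive with bounded ranges, and $E$ is strictly convex with the fixed point property for balls, the test yields solutions of the unregularized system (Theorem 3.4).

For $E=\mathbb R$ and $Q=\emptyset$, our condition says that $M$ is a $P_0$-matrix, and its link with unique solvability goes back to Sandberg and Willson [16]. In control theory, homotopy arguments prove stability of an interconnection from a gain bound; see Megretski and Rantzer [13] and the incremental version of Chaffey, Kharitenko, Forni and Sepulchre [5]. Proving necessity by a destabilizing perturbation is also a control-theoretic idea, see Shamma [17]. Recent splitting methods treat particular nonmonotone structures in Hilbert spaces [1, 15]. Solving an equation by nested contractions along a parameter is due to Gaponenko [8], and the perturbation condition we use is a form of Campanato's nearness [2].

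The cost of nested contractions is exponential in the number of continuation steps. The main new point of Theorem 3.1 is that uniqueness alone gives an estimate, for one row at a time, which makes logarithmically many steps sufficient.

The closest result to Theorem 3.4 is that of Ćwiszewski and Kryszewski [7]. They obtain fixed points in products of spaces with normal structure when the matrix of Lipschitz constants has spectral radius at most one. For (1.2) that matrix is $(|m_{ij}|)$. Their spectral condition implies ours, but it ignores cancellation. For example, in a Hilbert space every orthogonal $M$ passes our test, while $(|m_{ij}|)$ can have spectral radius $\sqrt n$. Their mappings need not have the form (1.2), so neither theorem contains the other.

Our negative results allow the operators in different rows to be chosen independently. We do not treat the additional common fixed point constraints of [3], and we do not claim that the exponent in Theorem 3.1 is optimal.

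## 2. Preliminaries

We give $E^n$ the norm $\|x\|=\max_i\|x_i\|$, put $\mu=\max\{1,\max_i\sum_j|m_{ij}|\}$, and write $\operatorname{Lip}R$ for the Lipschitz constant of $R$. By Kato's lemma [10], $A$ is accretive if and only if

$$\|x-x'\|\le\|x-x'+\lambda(a-a')\|,\qquad\forall (x,a),(x',a')\in A,\ \lambda>0.$$

Hence the resolvents $(I+\lambda A)^{-1}$ of an $m$-accretive operator are nonexpansive mappings on $E$.

**Definition 2.1.** Let $L\ge1$. A class $\mathcal K$ of mappings $E\to E$ is *admissible* with constant $L$ if

(a) $\mathcal K$ contains every nonexpansive mapping, and its members are $L$-Lipschitz;

(b) $\mathcal K$ is convex and closed in the topology of pointwise weak convergence;

(c) for $T\in\mathcal K$, $s>0$ and $a,b\in E$, the mapping $u\mapsto s^{-1}T(su+a)+b$ belongs to $\mathcal K$.

The nonexpansive mappings form an admissible class. Other standard classes become admissible after a normalization. In a smooth space, consider the mappings $B$ whose increments $u=y-y'$, $v=By-By'$ satisfy

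$$\|v\|\le\ell\|u\|,\qquad\langle v,j(u)\rangle\ge a\|u\|^2+b\|v\|^2,$$

where $a\in\mathbb R$ and $b\ge0$. If some $c$ satisfies $|c|<\ell$ and $c>a+bc^2$, then the mappings $d^{-1}(B-cI)$ form an admissible class for small $d>0$. This covers inverse-strongly accretive mappings, and Lipschitz mappings that are accretive or strongly accretive.

**Definition 2.2.** A *model* consists of $M,P,Q$ and admissible classes $\mathcal K_i$ $(i\in Q)$ with a common constant $L$. An *instance* is a system (1.2) with $A_i$ $m$-accretive and $T_i\in\mathcal K_i$.

For $\delta\in(0,1)$, the *$\delta$-regularization* of an instance has the data $A_i+\delta I$ and $(1-\delta)T_i$. An instance is *strict* if it is a regularization of some instance. It is *linear* if the $T_i$ are linear and the graphs of the $A_i$ are linear subspaces.

The model is *regular* if every strict instance has at most one solution.

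To *freeze* row $i$ at $c\in E$ means to take $A_i=\{c\}\times E$ or $T_i\equiv c$. The row then reads $x_i=c$. Such rows are allowed in strict instances.

**Lemma 2.3.** *Let $R:E\to E$ be Lipschitz.*

(a) *If $A$ is $m$-accretive and $\operatorname{Lip}R\le\lambda$, then $A+\lambda I+R$ is $m$-accretive.*

(b) *If $\mathcal K$ is admissible, $T\in\mathcal K$ and $\operatorname{Lip}R<t\le1$, then $(1-t)T+R\in(1-\delta)\mathcal K$ for all small $\delta>0$.*

*Proof.* (a) For $s>0$ and $(x,a),(x',a')\in A$,

$$\|(1+s\lambda)(x-x')+s(a-a')+s(Rx-Rx')\|\ge(1+s\lambda)\|x-x'\|-s\lambda\|x-x'\|.$$

This proves accretivity. The inclusion $y\in x+s(A+\lambda I+R)x$ is the fixed point equation of the contraction

$$x\mapsto\Big(I+\frac{s}{1+s\lambda}A\Big)^{-1}\frac{y-sRx}{1+s\lambda},$$

so it is solvable.

(b) Let $0<\delta<t-\operatorname{Lip}R$. Then $R/(t-\delta)\in\mathcal K$, and convexity gives the claim. $\square$

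The averaging argument in the next lemma is that of Lindenstrauss [12].

**Lemma 2.4.** (a) *Let $\mathcal K$ be admissible, and suppose that $E$ is reflexive or that $\mathcal K$ is the class of nonexpansive mappings. For $T\in\mathcal K$ and $u,u'\in E$ there is a linear $\Lambda\in\mathcal K$ with $\Lambda(u-u')=Tu-Tu'$.*

(b) *If $A$ is accretive and $(x,a),(x',a')\in A$, then $(x-x',a-a')$ belongs to a linear $m$-accretive operator.*

*Proof.* (a) For nonexpansive mappings, the Hahn–Banach theorem gives $\Lambda$ of rank at most one.

Let $E$ be reflexive and put $h=u-u'$. By Tychonoff's theorem, $\mathcal K^0=\{S\in\mathcal K:S0=0\}$ is compact for pointwise weak convergence. Fix $\varepsilon>0$ and a finite-dimensional subspace $V\ni h$. Let $\psi$ be a smooth probability density on $V$ supported in the ball of radius $\varepsilon$, and put

$$S(y)=\int_VT(u'+y+v)\psi(v)\,dv,\qquad S_s(y)=\int_0^1\frac{S(\theta h+sy)-S(\theta h)}{s}\,d\theta .$$

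Approximation by Riemann sums shows that $S\in\mathcal K$ and $S_s\in\mathcal K^0$. The restriction of $S$ to $V$ is $C^1$. Hence, as $s\downarrow0$, $S_s$ converges on $V$ to a linear mapping whose value at $h$ is $S(h)-S(0)$. A cluster point of $(S_s)$ therefore belongs to

$$\{\Lambda\in\mathcal K^0:\ \Lambda\text{ is linear on }V,\ \|\Lambda h-(Tu-Tu')\|\le2L\varepsilon\}.$$

These sets are nonempty, closed and directed downwards. Any point of their intersection has the required properties.

(b) Put $h=x-x'$. If $h=0$, take $\{0\}\times E$. Otherwise choose $f\in J(h)$ with $\langle a-a',f\rangle\ge0$, and put $\varphi=f/\|h\|^2$ and $\sigma=\varphi(a-a')\ge0$. The linear operator

$$\{(sh,v):s\in\mathbb R,\ \varphi(v)=s\sigma\}\tag{2.1}$$

contains $(h,a-a')$. It is $m$-accretive, with resolvents $y\mapsto\varphi(y)h/(1+\lambda\sigma)$. $\square$

Call $\xi\in E^n\setminus\{0\}$ *expanding* if every index $i$ with $\xi_i\ne0$ satisfies

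$$\begin{cases}\langle(M\xi)_i,f\rangle<0\ \text{ for some }f\in J(\xi_i),&\text{if } i\in P,\\ \|(M\xi)_i\|>\|\xi_i\|,&\text{if } i\in Q.\end{cases}$$

**Lemma 2.5.** *If each $\mathcal K_i$ is the class of nonexpansive mappings, the model is regular if and only if there is no expanding vector.*

*Proof.* The difference of two distinct solutions of a strict instance is expanding.

Conversely, let $\xi$ be expanding. Freeze at $0$ the rows with $\xi_i=0$. For the remaining $i\in Q$, take a rank-one operator $T_i$ of norm less than $1$ with $T_i(M\xi)_i=\xi_i$. For the remaining $i\in P$, take (2.1) with $h=\xi_i$, $\varphi=f/\|\xi_i\|^2$ and $\sigma=-\varphi((M\xi)_i)>0$. Subtracting $\delta I$ from (2.1) replaces $\sigma$ by $\sigma-\delta$, so the instance is strict. Both $0$ and $\xi$ solve it. $\square$

Let $F$ map a set $Z$ into a Banach space $(Y,|\cdot|)$. A *corrector* for $F$ is a mapping $\Phi:Z\times Y\to Z$ such that

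$$|F\Phi(z,b)-b|\le\tfrac14|Fz-b|,\qquad\forall z\in Z,\ b\in Y.$$

**Lemma 2.6.** *Let $G:Z\to Y$ satisfy $|Gz-Gz'|\le\frac15|Fz-Fz'|$ for all $z,z'\in Z$.*

(a) *If $F$ is bijective, so is $F+G$.*

(b) *If $\Phi$ is a corrector for $F$, then the two-step rule*

$$y=\Phi(z,b-Gz),\qquad\Phi'(z,b)=\Phi(y,b-Gy)\tag{2.2}$$

*defines a corrector for $F+G$.*

*Proof.* (a) We have $F+G=(I+GF^{-1})F$, and $GF^{-1}$ is a contraction.

(b) Put $d=|Fz+Gz-b|$. Then $|Fy+Gz-b|\le d/4$, so $|Fy-Fz|\le5d/4$ and $|Gy-Gz|\le d/4$. Hence $|Fy+Gy-b|\le d/2$. The second step halves the error again. $\square$

## 3. Main results

Fix a model and an instance, and put $r=1/(5\mu)$. For $z,x\in E^n$ and $t\in(0,1]^n$ define, when $i\in P$,

$$\pi(z)_i=(I+rA_i)^{-1}z_i,\qquad u_i(x)=x_i,\qquad H_iz=\pi(z)_i,$$

and, when $i\in Q$,

$$\pi(z)_i=z_i,\qquad u_i(x)=(Mx)_i,\qquad H_iz=T_i(u_i(\pi(z))).$$

The mapping $\pi$ is nonexpansive. Define $F_t:E^n\to E^n$ by

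$$(F_tz)_i=\begin{cases}z_i-(1-t_i)H_iz+r(M\pi(z))_i,& i\in P,\\ z_i-(1-t_i)H_iz,& i\in Q.\end{cases}\tag{3.1}$$

One *evaluation* means the computation of $\pi(z)$ and all $H_iz$ at one point. It calls each resolvent and each $T_i$ once. For $\delta\in(0,1)$, let $t^\delta_i=r\delta$ for $i\in P$ and $t_i^\delta=\delta$ for $i\in Q$.

**Theorem 3.1.** *Let $E$ be any real Banach space and let the model be regular. There is a constant $c_0$, depending only on $n,\mu,L$, such that the following hold for every instance and every $\delta\in(0,1)$.*

(i) *The $\delta$-regularization has exactly one solution $x^\delta$, and*

$$\|\pi(z)-x^\delta\|\le c_0\delta^{-n}\|F_{t^\delta}z\|,\qquad\forall z\in E^n.$$

(ii) *The mapping $\Theta$ constructed in Step 4 below satisfies $\|F_{t^\delta}\Theta z\|\le\frac14\|F_{t^\delta}z\|$. It uses at most $c_0\delta^{-4Ln}$ evaluations, together with linear combinations whose coefficients depend only on $M,P,L,\delta$.*

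*Consequently, for any $z^0\in E^n$, the iteration $z^{k+1}=\Theta z^k$ satisfies*

$$\|\pi(z^k)-x^\delta\|\le c_0\delta^{-n}4^{-k}\|F_{t^\delta}z^0\|.$$

*Proof.* Put $\tau=r\delta$, and let $t\in[\tau,1]^n$. Call $e\in E^n$ a *$t$-residual* of $x$ if

$$e_i\in rA_ix_i+t_ix_i+r(Mx)_i\quad(i\in P),\qquad e_i=x_i-(1-t_i)T_i((Mx)_i)\quad(i\in Q).$$

This holds if and only if $x=\pi(z)$ and $e=F_tz$ for some $z$. In particular, the solutions of the $\delta$-regularization are the points $\pi(z)$ with $F_{t^\delta}z=0$.

If $\operatorname{Lip}R_i<t_i$ for all $i$, then by Lemma 2.3 the data

$$A_i+r^{-1}(t_iI-R_i)\quad(i\in P),\qquad(1-t_i)T_i+R_i\quad(i\in Q)\tag{3.2}$$

form a strict instance. A point $x$ solves it exactly when $(R_iu_i(x))_i$ is a $t$-residual of $x$. These observations do not use regularity. The rest of the proof has four steps.

**Step 1.** We claim that if $x\neq x'$ have $t$-residuals $e,e'$, then some index $i$ satisfies

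$$x_i\ne x_i',\qquad e_i\neq e_i',\qquad t_i\|u_i(x)-u_i(x')\|\le\|e_i-e_i'\|.\tag{3.3}$$

Suppose not. For each $i$ with $x_i\ne x_i'$, either $e_i=e_i'$ or $\|e_i-e_i'\|<t_i\|u_i(x)-u_i(x')\|$. In both cases the Hahn–Banach theorem gives an affine mapping $R_i$ with

$$\operatorname{Lip}R_i<t_i,\qquad R_iu_i(x)=e_i,\qquad R_iu_i(x')=e_i'.$$

Use (3.2) in these rows, and freeze every other row at $x_i=x_i'$. Both $x$ and $x'$ solve the resulting strict instance, contrary to regularity.

**Step 2.** Put $a=4L^2\mu/\tau$ and $\gamma=3a^n$. We claim that $F_t$ is bijective and

$$\|z-z'\|\le\gamma\|F_tz-F_tz'\|.\tag{3.4}$$

Write $x=\pi(z)$, $x'=\pi(z')$, $e=F_tz$, $e'=F_tz'$ and $\varepsilon=\|e-e'\|$. For a nonempty index set $S$, let $\beta=\max_{j\notin S}\|x_j-x_j'\|$, where an empty maximum is $0$. We first show that some $i\in S$ satisfies

$$\|x_i-x_i'\|\le\frac{2L}{\tau}(\varepsilon+L\mu\beta).\tag{3.5}$$

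Let $x''$ agree with $x'$ on $S$ and with $x$ off $S$. If $x''=x$, there is nothing to prove. Otherwise, note that $x''_i\in D(A_i)$ for all $i\in P$ and that $\|x''-x'\|\le\beta$. Keeping the same elements of $A_ix_i'$ for $i\in S\cap P$, we obtain a $t$-residual $e''$ of $x''$ with $\|e_i''-e_i'\|\le L\mu\beta$ for all $i\in S$. Step 1, applied to $x$ and $x''$, gives $i\in S$ with

$$\tau\|u_i(x)-u_i(x'')\|\le\|e_i-e_i''\|\le\varepsilon+L\mu\beta.$$

If $i\in P$, this gives (3.5). If $i\in Q$, then (3.5) follows from

$$\|x_i-x_i''\|\le\|e_i-e_i''\|+L\|u_i(x)-u_i(x'')\|.$$

Start with $S=\{1,\dots,n\}$ and repeatedly remove the index supplied by (3.5). If $\beta\le a^k\varepsilon$, the right side of (3.5) is at most $a^{k+1}\varepsilon$. Hence $\|x-x'\|\le a^n\varepsilon$. For $i\in Q$ we have $z_i=x_i$, and for $i\in P$ we have $z_i=e_i+(1-t_i)x_i-r(Mx)_i$. This proves (3.4).

At $\mathbf 1=(1,\dots,1)$ we have $\operatorname{Lip}(F_{\mathbf 1}-I)\le1/5$, so $F_{\mathbf 1}$ is bijective. Moreover,

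$$\operatorname{Lip}(F_s-F_t)\le L\mu\max_i|s_i-t_i|.$$

Since (3.4) holds throughout $[\tau,1]^n$, finitely many applications of Lemma 2.6(a) show that every $F_t$ is bijective. Taking $t=t^\delta$ proves (i).

**Step 3.** For each $i$, define a norm on $E^n$ by

$$|e|_i=\|e_i\|+\mu\gamma\max_{j\ne i}\|e_j\|.$$

Then $\|e\|\le|e|_i\le D\|e\|$, where $D=2\mu\gamma$. We claim that

$$\|H_iz-H_iz'\|\le\frac{L}{t_i}\,|F_tz-F_tz'|_i.\tag{3.6}$$

Put $e=F_tz-F_tz'$. By surjectivity, choose $z''$ so that $F_tz''$ agrees with $F_tz'$ in row $i$ and with $F_tz$ in all other rows. Either $\pi(z)=\pi(z'')$, or Step 1 applies to these two points. In the latter case the index in (3.3) must be $i$, because the residuals agree in every other row. In both cases,

$$t_i\|u_i(\pi(z))-u_i(\pi(z''))\|\le\|e_i\|.$$

On the other hand, (3.4) gives

$$\|u_i(\pi(z''))-u_i(\pi(z'))\|\le\mu\gamma\max_{j\ne i}\|e_j\|.$$

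Since $H_iz$ is an $L$-Lipschitz function of $u_i(\pi(z))$ and $t_i\le1$, we obtain (3.6).

Now let $t'$ be obtained from $t$ by lowering $t_i$ by at most $t_i/(5L)$. The mapping $G=F_{t'}-F_t$ equals $-(t_i-t_i')H_i$ in row $i$ and vanishes in the other rows. By (3.6),

$$|Gz-Gz'|_i\le\tfrac15|F_tz-F_tz'|_i.\tag{3.7}$$

**Step 4.** We construct $\Theta$. Put

$$q=1+\lceil\log_2D\rceil,\qquad N=\lceil5L\ln(1/\tau)\rceil.$$

Since $D^24^{-q}\le1/4$, repeating a corrector $q$ times, with $b$ fixed, turns a corrector for one of the norms $\|\cdot\|,|\cdot|_1,\dots,|\cdot|_n$ into a corrector for all of them.

Start from $t=\mathbf 1$ and $\Phi(z,b)=z-F_{\mathbf 1}z+b$. This is a corrector for $F_{\mathbf 1}$ in the norm $\|\cdot\|$, because $\operatorname{Lip}(F_{\mathbf 1}-I)\le1/5$. For $i=1,\dots,n$ in turn, do the following.

(a) Replace $\Phi$ by its $q$-fold repetition.

(b) While $t_i>t_i^\delta$, form $t'$ by replacing $t_i$ with $\max\{t_i^\delta,(1-\frac1{5L})t_i\}$. Replace $\Phi$ by the rule (2.2) with $G=F_{t'}-F_t$, and then replace $t$ by $t'$.

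By (3.7) and Lemma 2.6(b), $\Phi$ remains a corrector for the current $F_t$ in the norm $|\cdot|_i$ throughout (b). The loop in (b) runs at most $N$ times. At the end, repeat $\Phi$ another $q$ times and set $\Theta z=\Phi(z,0)$. Then $\|F_{t^\delta}\Theta z\|\le\frac14\|F_{t^\delta}z\|$.

Suppose that $\Phi$ uses $c$ evaluations. Rule (2.2) uses at most $2(c+1)$, so it at most doubles $c+2$. Repetition multiplies $c+2$ by at most $q$. Initially $c=1$, so $\Theta$ uses at most $3q^{n+1}2^{Nn}$ evaluations. Finally,

$$q=O(\ln(2/\delta)),\qquad 2^N\le2\tau^{-5L\ln2},\qquad5\ln2<4.$$

This proves (ii). $\square$

We next show that the hypothesis of Theorem 3.1 is necessary and can be tested on linear data.

**Theorem 3.2.** *Suppose that $E$ is reflexive, or that every $\mathcal K_i$ is the class of nonexpansive mappings. Then the following are equivalent:*

(i) *every strict linear instance has only the zero solution;*

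(ii) *every strict instance has at most one solution;*

(iii) *every strict instance has at least one solution.*

*When they hold, the iteration of Theorem 3.1 solves every strict instance.*

*Proof.* Suppose that the $\delta$-regularization of an instance has two solutions $x\ne x'$. Apply Lemma 2.4 to each operator of the underlying instance. This gives a linear instance whose $\delta$-regularization has the solution $x-x'$. Thus (i) implies (ii). By Theorem 3.1, (ii) implies (iii).

It remains to construct an unsolvable strict instance when (i) fails. This part uses no assumption on $E$ or on the admissible classes.

**Step 1.** We find an invertible linear system that is very sensitive to one row. Take a linear instance whose $\delta$-regularization has a nonzero solution. The operators $F_t$ are bounded and linear, and depend continuously on $t$. The operator $F_{\mathbf 1}$ is invertible, while $F_{t^\delta}$ is not.

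Move from $\mathbf 1$ to $t^\delta$ by lowering one coordinate at a time. Let $\bar t$ be the first point where invertibility fails, and suppose that it is reached while coordinate $k$ is being lowered. Let $\iota:E\to E^n$ be the inclusion into coordinate $k$. For $t$ preceding $\bar t$ on this segment,

$$F_{\bar t}=\big(I-(t_k-\bar t_k)\,\iota H_kF_t^{-1}\big)F_t.$$

For bounded operators, $I-UV$ is invertible if and only if $I-VU$ is. Hence $I-(t_k-\bar t_k)H_kF_t^{-1}\iota$ is not invertible. Writing $W_t=u_k\pi F_t^{-1}\iota$, we obtain

$$L\|W_t\|\ge\|H_kF_t^{-1}\iota\|\ge\frac1{t_k-\bar t_k}.$$

Fix $t$ so close to $\bar t$ that $t_k\|W_t\|>2$. Choose $w\in E$ and $\varphi\in E^*$ with $\varphi(W_tw)=1$ and $2\|\varphi\|\|w\|<t_k$. Put $\xi=\pi F_t^{-1}\iota w$. Then

$$\varphi(u_k(\xi))=1.\tag{3.8}$$

**Step 2.** We perturb row $k$. Let $g:\mathbb R\to\mathbb R$ be 2-Lipschitz, and form the strict instance (3.2) with

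$$R_k(u)=g(\varphi(u))\,w,\qquad R_i=0\quad(i\ne k).$$

Since $F_t$ is linear and invertible, the only point with $t$-residual $s\,\iota w$ is $s\xi$. By (3.8), the solution set of this instance is therefore

$$\{s\xi:s\in\mathbb R,\ g(s)=s\}.$$

For $g(s)=s+1$ it is empty. $\square$

One might still hope to solve those instances of a nonregular model that do have solutions. We now rule this out on $X=\ell_p(E)$, where $1\le p<\infty$.

A hat denotes the coordinatewise action of a linear operator, relation or functional. For $s\in\ell_p$ and $w\in E$, put $s\otimes w=(s_mw)_m\in X$. For $\xi\in E^n$, put $s\otimes\xi=(s\otimes\xi_i)_i$.

A model on $X$ *extends* a model on $E$ if it has the same $M,P,Q$ and its $i$-th class contains $\hat\Lambda$ for every linear $\Lambda\in\mathcal K_i$. This holds, for example, when all the classes on both spaces are those of nonexpansive mappings. If $E=\ell_p$ or $E=L^p[0,1]$, then $X$ is isometric to $E$.

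A *deterministic method* asks at each step for one value of some $T_i$ or some resolvent $(I+\lambda A_i)^{-1}$, and outputs an iterate. The query, including $\lambda>0$, and the iterate may be arbitrary functions of the answers received so far.

**Theorem 3.3.** *Suppose that a model on $E$ has a strict linear instance with a nonzero solution. Then every model on $X=\ell_p(E)$ that extends it has the following properties.*

(i) *There is $\xi\in E^n\setminus\{0\}$ such that, for every Lipschitz $h:\ell_p\to\ell_p$, some strict instance has the solution set $\{s\otimes\xi:h(s)=0\}$.*

(ii) *No deterministic method produces, for every solvable strict instance, a sequence converging weakly to a solution.*

*Proof.* **Step 1.** We prove (i). Take the linear instance and the objects $t,k,w,\varphi,\xi$ from the preceding proof. The operators $\hat A_i$ are $m$-accretive, since their resolvents act coordinatewise. Thus $(\hat A_i,\hat T_i)$ is an instance on $X$. Its operator (3.1) is $\hat F_t$, which is invertible.

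For a 2-Lipschitz $g:\ell_p\to\ell_p$, use (3.2) with

$$R_k(u)=g(\hat\varphi u)\otimes w,\qquad R_i=0\quad(i\ne k).\tag{3.9}$$

Here $\operatorname{Lip}R_k\le2\|\varphi\|\|w\|<t_k$, so the instance is strict. As before, its solutions are the points $s\otimes\xi$ with $g(s)=s$. Taking $g=I+h/(1+\operatorname{Lip}h)$ proves (i).

**Step 2.** We construct a family of instances indexed by trees. Index the unit vectors $e_\sigma$ of $\ell_p$ by the nonempty finite sequences $\sigma$ of positive integers. Write $|\sigma|$ for the length of $\sigma$ and $\sigma|m$ for its initial segment of length $m$. Put

$$\zeta_\sigma=\sum_{m=1}^{|\sigma|}8^{-m}e_{\sigma|m},\qquad \psi_\sigma(s)=7\cdot8^{-|\sigma|}\min\big\{1,\ (2-4\cdot8^{|\sigma|}\|s-\zeta_\sigma\|)_+\big\}.$$

Define $\zeta_\beta$ in the same way for an infinite sequence $\beta$.

The function $\psi_\sigma$ is 28-Lipschitz. It vanishes outside the open ball $U_\sigma$ with center $\zeta_\sigma$ and radius $8^{-|\sigma|}/2$, and it takes its maximum on the concentric closed ball of half that radius. Balls $U_\sigma$ with the same $|\sigma|$ are disjoint. If $\sigma'$ properly extends $\sigma$, then $U_{\sigma'}$ lies in the set where $\psi_\sigma$ is maximal.

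It follows that the open shells on which the functions $\psi_\sigma$ are neither zero nor maximal are pairwise disjoint. Differentiating almost everywhere along segments shows that every finite sum of distinct $\psi_\sigma$ is 28-Lipschitz.

A *tree* is a set of nonempty finite sequences that is closed under taking nonempty initial segments. For a tree $\mathcal T$, put

$$f_{\mathcal T}=1-\sum_{\sigma\in\mathcal T}\psi_\sigma .$$

At each point at most one term of each length is nonzero, and $\sum_{m\ge1}7\cdot8^{-m}=1$. Hence $f_{\mathcal T}$ is nonnegative and 28-Lipschitz. Its zeros are exactly the points $\zeta_\beta$, where $\beta$ is an infinite branch of $\mathcal T$.

With each 28-Lipschitz $f:\ell_p\to\mathbb R$ associate the instance (3.9) given by $g(s)=s+f(s)e_{(1)}/28$. The instance of $f_{\mathcal T}$ is solvable if and only if $\mathcal T$ has an infinite branch.

**Step 3.** We examine how the iterates depend on $\mathcal T$. Give the set of trees its usual product topology. Only queries to row $k$ depend on $f$.

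Fix such a query. Let $u$ be the query point if $k\in Q$, and the answer if $k\in P$, and put $s=\hat\varphi u$. Replacing $f$ by another 28-Lipschitz function with the same value at $s$ does not change the answer. For a resolvent query, this holds because $u$ still satisfies the defining inclusion, whose solution is unique.

The set $\mathcal C=\{\sigma\in\mathcal T:s\in U_\sigma\}$ is a tree and a chain. If it is finite, then $f_{\mathcal T}(s)=f_{\mathcal C}(s)$. If it is infinite, then $f_{\mathcal T}(s)=0$. So the answer for $\mathcal T$ is the answer for a finite tree or for $f\equiv0$. Each query therefore has only countably many possible answers.

Whether a specified vector is the answer depends only on $f_{\mathcal T}(s)$ at one specified point $s$. For fixed $s$, the function $\mathcal T\mapsto f_{\mathcal T}(s)$ is Borel and takes countably many values. Thus each answer occurs on a Borel set of trees. By induction, the $m$-th iterate $x^m(\mathcal T)$ of any deterministic method is constant on each member of a countable Borel partition.

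**Step 4.** Suppose that a method as in (ii) exists. Put $y^m=\hat\varphi\,u_k(x^m(\mathcal T))\in\ell_p$ and

$$\mathcal T'=\{\sigma\in\mathcal T:\ y^m_\sigma\to8^{-|\sigma|}\text{ as }m\to\infty\}.$$

Let $\mathcal B$ be the set of trees for which $\mathcal T'$ is nonempty and every member of $\mathcal T'$ has a proper extension in $\mathcal T'$. By Step 3, $\mathcal B$ is Borel.

Every tree in $\mathcal B$ has an infinite branch. Conversely, if $\mathcal T$ has an infinite branch, then $x^m(\mathcal T)$ converges weakly to $\zeta_\beta\otimes\xi$ for some branch $\beta$. By (3.8), $y^m$ converges weakly to $\zeta_\beta$. Hence $\mathcal T'=\{\beta|m:m\ge1\}$ and $\mathcal T\in\mathcal B$.

So the trees with an infinite branch form a Borel set. This is impossible, because that set is complete analytic [11, Theorem 27.1]. $\square$

We now remove the regularization for systems of nonexpansive mappings. We say that the unit ball of $E$ has the *fixed point property* if every nonexpansive self-mapping of the closed unit ball has a fixed point. This holds in uniformly convex and in uniformly smooth spaces [9], so the next theorem applies to all the spaces considered in [3]. According to the preprint [14], the property holds in every reflexive space; we do not use that result.

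**Theorem 3.4.** *Let $P=\emptyset$, and let $E$ be a strictly convex Banach space whose unit ball has the fixed point property. If there is no expanding vector, then the system*

$$x_i=T_i\Big(\sum_{j=1}^nm_{ij}x_j\Big),\qquad i=1,\dots,n,\tag{3.10}$$

*has a solution for all nonexpansive $T_i:E\to E$ with bounded ranges. The converse holds if $E$ is linearly isometric to $\ell_p(E)$ for some $1<p<\infty$.*

*Proof.* In finite dimensions, existence follows from Brouwer's theorem. So let $\dim E=\infty$.

After a permutation, $M$ is block triangular with irreducible diagonal blocks, where every $1\times1$ block counts as irreducible. No diagonal block has an expanding vector, since such a vector could be extended by zeros. We can solve the blocks one after another, absorbing the variables already found into the $T_i$ by translation. Hence, for the existence statement, we may assume that $M$ is irreducible.

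**Step 1.** We claim that

$$\|(M\xi)_i\|\ge\|\xi_i\|\ \text{ for all }i\quad\Longrightarrow\quad\|(M\xi)_i\|=\|\xi_i\|\ \text{ for all }i.\tag{3.11}$$

Among the vectors satisfying the left side, choose $\xi$ for which the set $S$ of strict inequalities has the most elements. Suppose that $S\ne\emptyset$. Since $\xi$ is not expanding, $S$ is a proper subset of the indices. By irreducibility, $m_{ij}\ne0$ for some $i\notin S$ and $j\in S$.

For each $l$, choose a functional $\varphi_l$ of norm one with $\varphi_l((M\xi)_l)=\|(M\xi)_l\|$. Take a small nonzero $h\in\bigcap_l\ker\varphi_l$, and replace $\xi_j$ by $\xi_j+h$. The inequalities in $S$ remain strict. For $l\notin S$, the vector $\xi_l$ is unchanged and

$$\|(M\xi)_l+m_{lj}h\|\ge\varphi_l((M\xi)_l)=\|(M\xi)_l\|.$$

For $l=i$ this inequality is strict. That is clear if $(M\xi)_i=0$. Otherwise, equality would make $\varphi_i$ attain its norm at two distinct unit vectors, contrary to strict convexity. We have enlarged $S$, which is a contradiction.

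**Step 2.** We prove by induction on $k$ that, for any prescribed $x_{k+1},\dots,x_n$, the first $k$ equations of (3.10) are solvable. The case $k=0$ is empty.

Assume the statement for $k-1$, and fix $x_{k+1},\dots,x_n$. For every $y\in E$, choose any solution $x(y)$ of the first $k-1$ equations with $x_k=y$. The vector $\xi=x(y)-x(y')$ satisfies $\|\xi_i\|\le\|(M\xi)_i\|$ for all $i\ne k$. Indeed, this follows from nonexpansivity for $i<k$, and from $\xi_i=0$ for $i>k$. By (3.11), we cannot have $\|(M\xi)_k\|>\|\xi_k\|$. Therefore

$$y\mapsto T_k((Mx(y))_k)$$

is nonexpansive. Its range is bounded, so it maps a closed ball into itself and has a fixed point $y$. Then $x(y)$ solves the first $k$ equations. The case $k=n$ gives a solution of (3.10).

**Step 3.** We prove the converse. Suppose that an expanding vector exists, and choose one, $\xi$, with the fewest nonzero coordinates. Put $T_i=0$ where $\xi_i=0$ and discard those indices. Then no expanding vector has a zero coordinate, either in $E^n$ or in its isometric copy $X^n$, where $X=\ell_p(E)$.

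Choose $\varphi_i\in E^*$ and $\varepsilon>0$ such that

$$\varphi_i((M\xi)_i)=1,\qquad(1+2\varepsilon)\|\varphi_i\|\|\xi_i\|<1\qquad\text{for all }i.$$

For $R>0$, define $\kappa_R:\ell_p\to\ell_p$ by $\kappa_R(s)=s$ if $\|s\|\le R$, and by

$$\kappa_R(s)=\big(1-\varepsilon\ln(\|s\|/R)\big)_+\,s$$

otherwise. This mapping has bounded range. It is $(1+\varepsilon)$-Lipschitz, because $b\ln(a/b)\le a-b$ for $a\ge b>0$.

Consider the following variant of Kakutani's mapping (see [9]):

$$g(s)=\big(\varepsilon(1-\|s\|)_+,\ \kappa_1(s)_1,\ \kappa_1(s)_2,\dots\big).$$

It is $(1+2\varepsilon)$-Lipschitz, and its range lies in a ball of some radius $R$ about $0$. It has no fixed point. Indeed, a fixed point with $\|s\|\ge1$ would have all coordinates zero, and one with $\|s\|<1$ would be a nonzero constant sequence.

Define contractions on $X$, with bounded ranges, by

$$T_i(u)=\kappa_R(\hat\varphi_iu)\otimes\xi_i\quad(i<n),\qquad T_n(u)=g(\hat\varphi_nu)\otimes\xi_n.$$

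Suppose that $x$ solves (3.10). Then $x_n=s\otimes\xi_n$ for some $s$ with $\|s\|\le R$. Both $x$ and $s\otimes\xi$ solve the first $n-1$ equations. Their difference, if nonzero, would be an expanding vector with last coordinate zero. Hence $x=s\otimes\xi$, and the last equation gives $g(s)=s$, a contradiction. $\square$

We close with two consequences. The first concerns instances that need not be strict. Let $\operatorname{res}(x)$ be the largest of the numbers $\operatorname{dist}(0,A_ix_i+(Mx)_i)$ for $i\in P$ and $\|x_i-T_i((Mx)_i)\|$ for $i\in Q$.

**Corollary 3.5.** *Consider any instance of a regular model in any Banach space, and put $b_0=\|\pi(0)\|+\max_i\|H_i0\|$. For $\varepsilon\in(0,1)$, the method of Theorem 3.1 finds $x$ with*

$$\operatorname{res}(x)\le\varepsilon(b_0+\|x\|)$$

*in $O(\varepsilon^{-4Ln}\ln(2/\varepsilon))$ evaluations, with a constant depending only on $n,\mu,L$. If the domains of the $A_i$ and the ranges of the $T_i$ lie in the ball of radius $R$ about $0$, then $\operatorname{res}(x)\le4R\varepsilon$.*

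*Proof.* Take $\delta=\varepsilon/2$ and $z^0=0$, so that $\|F_{t^\delta}z^0\|\le b_0$. After $\lceil\log_4(5\mu/\varepsilon)\rceil$ iterations we have a point $z$ with $5\mu\|F_{t^\delta}z\|\le\varepsilon b_0$. For $x=\pi(z)$, the definition of a $t^\delta$-residual gives

$$\operatorname{res}(x)\le5\mu\|F_{t^\delta}z\|+2\delta\|x\|.$$

In the bounded case, $b_0\le2R$ and $\|x\|\le R+\|F_{t^\delta}z\|\le2R$. $\square$

The second consequence illustrates the test on a nonmonotone equation in a Hilbert space. The uniqueness argument is the addition of angles used in [6]. Theorem 3.1 turns it into an algorithm for any number of factors.

**Corollary 3.6.** *Let $E$ be a Hilbert space of dimension at least two, let $\ell>1$, and let $\theta_1,\dots,\theta_n\in(0,\pi/2]$. Consider the equations*

$$y+B_n\cdots B_1y=b,\tag{3.12}$$

*where each $B_i:E\to E$ is $\ell$-Lipschitz and*

$$\langle B_iv-B_iv',v-v'\rangle\ge\cos\theta_i\,\|B_iv-B_iv'\|\,\|v-v'\|,\qquad\forall v,v'\in E.$$

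*Under the substitution $B_i=\frac\ell2(I+\sin\theta_i\,T_i)$, these equations form a model with $P=\emptyset$. This model is regular if and only if $\theta_1+\dots+\theta_n\le\pi$. In that case Theorem 3.1 and Corollary 3.5 apply.*

*Proof.* The mappings $T_i$ range over admissible classes with $L=3/\min_i\sin\theta_i$. Put

$$v_1=y,\qquad x_i=T_iv_i,\qquad v_{i+1}=\tfrac\ell2(v_i+\sin\theta_i\,x_i).$$

In the equation $y+v_{n+1}=b$, the coefficient of $y$ is $1+(\ell/2)^n$. So $y$ and all the $v_i$ are fixed linear combinations of $x_1,\dots,x_n$ and $b$. Absorbing $b$ into the $T_i$ by translation gives the form (1.2).

In a strict instance, $B_i=(1-\delta)B_i'+\delta\frac\ell2I$, where $B_i'$ satisfies the stated conditions. Such a $B_i$ sends a nonzero increment to a nonzero increment and turns it through an angle smaller than $\theta_i$. Two distinct solutions would have distinct values of $y$, and by (3.12) their difference would be turned through the angle $\pi$. This is impossible if $\sum_i\theta_i\le\pi$.

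If $\sum_i\theta_i>\pi$, choose $0<\theta_i'<\theta_i$ with $\sum_i\theta_i'=\pi$. Let $B_i$ rotate a fixed plane through $\theta_i'$ and act as the identity on its orthogonal complement. Both conditions on $B_i$ hold with a uniform margin, so for $b=0$ these operators give a strict linear instance. Every $y$ in the plane solves (3.12), and the model is not regular. $\square$
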